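# On the Exact Cost of Consistency in Points-Based Rewards Programs under Arbitrary Demand

Claude

*Autonomous unpublished manuscript*

**Abstract.** A seller running a "Buy $N$, Get One Free" program may wish to give all customers the same threshold and never raise it. For stationary demand with independent shocks, Hssaine, Hu and Pike-Burke (2025) showed that the first commitment costs at most a factor $\pi^2/6$ and that, in a parametric model, the second is asymptotically free. They conjectured that these insights persist in richer models. We determine the exact costs without statistical assumptions on demand.

If customers respond to their distance from the reward, then on every demand path one of the thresholds $1$, $2$, $4$ earns $4/7$ of the revenue of any personalized, dynamic, clairvoyant program that honors earned points. The factor $7/4$ is tight. It is also the exact cost of never raising the threshold while learning, even for one customer with ergodic Markov demand.

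If customers are forward-looking, no uniform bound exists. With thresholds up to $N_{\max}\ge3$, the worst-case value of personalization is exactly one half plus the number of primes up to $N_{\max}+1$. For every finite menu of milestone rewards we determine this value within a factor of two, and we find that nested milestones keep it bounded.

**Keywords:** revenue management, rewards programs, personalization, online learning, strategic customers

## 1. Introduction

Coffee shops, hotels and grocers make versions of the same promise: pay for $N$ units and the next one is free. Customers respond to these "Buy $N$, Get One Free" (BNGO) programs by buying faster as the reward approaches, an effect called *points pressure* (Kivetz et al. 2006, Hartmann and Viard 2008). When the punch card is an app, a seller can assign individual thresholds, grant bonus points at chosen moments, and revise the rules as data arrive. Yet customers resent unequal terms and receding goals. A seller therefore needs to know how much revenue it gives up by being consistent.

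Hssaine, Hu and Pike-Burke (2025), henceforth HHP, gave a reassuring answer. A common threshold loses at most a factor $\pi^2/6$ against personalized thresholds, and a seller who never raises the threshold can still learn the best one at the optimal rate. In their model, a customer's purchase probability is a fixed function of her distance to the reward. This excludes weekly routines, busy spells, satiation and planning. At the end of their Section 2, HHP conjecture informally that added model complexity does not change their main insights. We ask:

> *What does consistency cost when demand is arbitrary? Does the answer change when customers plan ahead?*

### 1.1. Main Contributions

**A tight bound on every demand path.** We keep points pressure and drop stationarity, independence and customer types. We also strengthen the benchmark, which may now know the future, choose a new threshold for every card, and grant bonus points. Its revenue $R$ satisfies
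$$R\le R(1)+\tfrac12R(2)+\tfrac14R(4),$$
where $R(N)$ is the revenue of the common threshold $N$. The resulting factor $7/4$ is tight (Theorem 1).

**The exact cost of never raising the threshold.** With serially correlated demand, this restriction causes linear regret. The best possible guarantee is $4/7$ of the revenue of the best fixed threshold, and a policy that ignores all data attains it (Theorem 2). Each form of consistency thus costs exactly $7/4$, and imposing both costs no more.

**Forward-looking customers.** For customers who optimize against an arbitrary valuation process, the worst-case value of personalization is exactly $\pi(N_{\max}+1)+\frac12$, where $\pi(x)$ counts the primes up to $x$ (Theorem 4). The primes come from a general principle: for a menu of milestone schedules, the value is within a factor of two of the number of inclusion-maximal schedules (Theorem 3).

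| Customer model | Worst-case value of personalization |
|---|---|
| Points pressure, stationary independent demand (HHP) | $\pi^2/6$ |
| Points pressure, arbitrary demand | $7/4$ |
| Rational and patient, with perfect foresight | $7/4$ |
| Rational, arbitrary valuation process | $\pi(N_{\max}+1)+1/2$ |

**Paper organization.** Section 2 presents the model. Sections 3 and 4 treat personalization and learning under points pressure, and Section 5 treats forward-looking customers. Complete proofs are in the appendices.

### 1.2. Related Literature

**Rewards programs.** HHP is the closest work, and we adopt its questions and performance measures. Liu et al. (2021) derive points pressure from forward-looking behavior in a stationary model. They show that a threshold alone does not raise profit there. We know of no earlier bound on the value of personalized thresholds under nonstationary or serially correlated demand.

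**Personalization and robust pricing.** Elmachtoub et al. (2021) bound the value of personalized prices, and Freund and Hssaine (2021) study uniform retention incentives. Our lottery over thresholds is in the spirit of Ball and Queyranne (2009) and Eren and Maglaras (2010); see also Ma et al. (2018). Their ratio for prices $r_1<r_2<\cdots$ is $\sum_j(1-r_{j-1}/r_j)$, with $r_0=0$. It equals $\pi^2/6$ for the effective prices $r_j=j/(j+1)$. That argument needs demand to rise as the effective price falls, which fails in both of our models.

**Monotone learning.** Chen (2021) and Jia et al. (2023) study learning with monotone actions. Chen obtains linear regret from instances that agree until an irreversible step is taken. We use the same idea. The added difficulty is that a rewards card reveals behavior at every distance below its threshold.

**Tools.** The floor inequality in Section 3 is due to Chebyshev (1852). The lattice argument in Section 5 follows Topkis (1978), and Remark 2 is the scaling argument of Chawla et al. (2019).

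## 2. Preliminaries

**Technical notation.** We write $[T]=\{1,\dots,T\}$, $\infty-1=\infty$ and $\lfloor x/\infty\rfloor=0$.

**Rewards programs.** A seller offers one product, at price $1$ and zero cost, to $M$ customers over $T$ periods. In period $t$, a customer's card shows her points to redemption $\tau_t\in\{0,1,\dots,\infty\}$. Let $X_t\in\{0,1\}$ indicate whether she *acquires* a unit. An acquisition is a *purchase* if $\tau_t>0$ and a free *redemption* if $\tau_t=0$.

Under threshold $N$, the card starts at $N$, falls by one with each purchase, and returns to $N$ after a redemption. The choice $N=\infty$ means that no rewards are offered.

A general *program* is any rule for choosing $\tau_t$ for each customer and period, possibly using the future. It *devalues* a card after period $t<T$ if that period has no redemption and $\tau_{t+1}>\tau_t-X_t$. A program without devaluations may still grant bonus points at any time and set any threshold on each new card.

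**Behavioral model.** Let $s$ be the period of the customer's last acquisition, or $0$ if there was none. Let $b$ be her number of purchases since her last redemption, or since the start. She has a *reach* $a_t(s,b)\in\{-1,0,1,\dots,\infty\}$, and
$$X_t=1\iff\tau_t\le a_t(s,b).$$

**Assumption 1.** Each $a_t(s,b)$ is nonincreasing in $s$ and in $b$.

The reach functions may have any joint distribution across customers and periods. They do not depend on the program.

**Objective.** Revenue is the number of purchases. Let $R_j(N)$ be the revenue from customer $j$ under threshold $N$, and let $R(N)=\sum_jR_j(N)$. With maxima over $N\in[N_{\max}]\cup\{\infty\}$, the *value of personalization* is
$$\mathrm{VoP}=\frac{\sum_j\max_N\mathbb E R_j(N)}{\max_N\mathbb E R(N)}.$$

**Discussion of modeling assumptions.** In HHP, a customer acquires with probability $\phi(\tau)$ for a nonincreasing $\phi$. This is the special case $a_t=\sup\{\tau:\xi_t\le\phi(\tau)\}$, with independent uniform $\xi_t$ and $\sup\emptyset=-1$. Dependence on $t$ adds seasonality, common shocks, arrivals and departures. Dependence on $s$ adds satiation, and dependence on $b$ adds the lift that follows a reward (Taylor and Neslin 2005). Assumption 1 excludes habit formation.

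## 3. The Value of Personalization under Arbitrary Demand

**Theorem 1.** *Fix any horizon, population and realization of the reach functions. Every program with revenue $R$ and a total of $D$ devaluations satisfies*
$$R\le R(1)+\tfrac12R(2)+\tfrac14R(4)+D.\tag{1}$$
*In particular, drawing one common threshold from $\{1,2,4\}$ with probabilities $(\frac47,\frac27,\frac17)$ earns, in expectation, at least $4/7$ of the revenue of every program without devaluations. For $N_{\max}\ge4$, the worst-case VoP is exactly $7/4$.*

**A tight instance.** Call the reach sequence $(k,k-1,\dots,0)$ a *$k$-run*. From a new card with threshold $N$, a $k$-run yields
$$g_k(N)=N\left\lfloor\frac{k+1}{N+1}\right\rfloor$$
purchases and leaves a new card. Take three customers who have, respectively, one $1$-run, one $2$-run and one $4$-run each week, with reach $-1$ otherwise. Weekly revenues are as follows.

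| | $N=1$ | $N=2$ | $N=3$ | $N=4$ | $N\ge5$ | Personalized |
|---|---|---|---|---|---|---|
| $k=1$ | 1 | 0 | 0 | 0 | 0 | 1 |
| $k=2$ | 1 | 2 | 0 | 0 | 0 | 2 |
| $k=4$ | 2 | 2 | 3 | 4 | 0 | 4 |
| Total | 4 | 4 | 3 | 4 | 0 | 7 |

**Intuition.** HHP's proof uses the fact that a lower threshold raises the acquisition rate. This fails here: the second customer acquires three units a week under $N=2$ and two under $N=1$.

We use a packing argument instead. A benchmark card with $m$ acquisitions has room for $\lfloor m/(N+1)\rfloor$ complete cards of threshold $N$. Thresholds $1,2,4$ have cards of length $2,3,5$, and every integer $m\ge0$ satisfies
$$\lfloor m/2\rfloor+\lfloor m/3\rfloor+\lfloor m/5\rfloor\ge m-1.\tag{2}$$
Chebyshev used this combination of floors to bound the number of primes.

Many sellers would not offer a threshold as low as $1$. The conclusion is similar for them.

**Proposition 1.** *Let $L\ge2$. Consider a program that gives each card a threshold of at least $L$, with no bonus points or devaluations. On every realization,*
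$$R\le R(L)+\sum_{N=L+1}^{2L}\frac{R(N)}N.$$
*If thresholds are restricted to $\{L,\dots,N_{\max}\}\cup\{\infty\}$ with $N_{\max}\ge2L$, the worst-case VoP is exactly $1+\sum_{N=L+1}^{2L}1/N$.*

This value increases to $1+\ln2$. For $L=10$ it is about $1.67$, whereas HHP's bound for their model is $1.1$. High thresholds therefore do not make personalization negligible once demand varies over time.

## 4. The Learning Setting

### 4.1. Setup

A *policy* chooses a common threshold $N_t$ from past observations, possibly at random and with knowledge of $T$. A customer with $b$ purchases on her card sees $\tau_t=(N_t-b)^+$. The policy is *monotone* if its thresholds lie in $[N_{\max}]$ and never increase, except that it may switch to $\infty$ permanently. These are HHP's devaluation-free policies. In a generalized linear model with purchase probabilities bounded away from zero, HHP give one with regret $\widetilde O(\sqrt{MT}+M)$.

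We keep the lower bound on purchase probabilities. A *Markov instance* has one customer whose reach is a function of an exogenous, finite, irreducible, aperiodic Markov chain. Given any past, her reach is $\infty$ with probability at least some $\mu>0$. In particular, $\max_N\mathbb ER(N)\ge\mu T$.

### 4.2. The Exact Cost of Monotonicity

The lottery in Theorem 1 is a monotone policy, and it earns at least $\frac47\max_N\mathbb ER(N)$ on every instance. Learning cannot improve this guarantee.

**Theorem 2.** *Let $N_{\max}\ge4$ and $\gamma>0$. There are three Markov instances such that, for all sufficiently large $T$, every monotone policy satisfies*
$$\mathbb ER\le\left(\tfrac47+\gamma\right)\max_N\mathbb ER(N)$$
*on at least one of them.*

**Proof sketch.** HHP's algorithm works because a card with a high threshold visits all smaller distances. This reveals purchase probabilities at those distances. It does not reveal whether the customer would begin another card immediately after redeeming. We build spells in which she would do so only if the threshold were at most $k$, for $k=1,2,4$. The seller can detect these spells only by lowering the threshold, and cannot go back if they are absent. The table in Section 3 then gives the constant.

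**Remark 1 (One increase suffices).** On a Markov instance, two cards with threshold $N$ move together once they show the same value. The initial card therefore changes the number of acquisitions by at most $N+1$, and each threshold has a deterministic long-run revenue rate. Trying all thresholds in decreasing order for $\lfloor\sqrt T\rfloor$ periods each, and then committing to the best, gives $o(T)$ regret with at most one increase.

## 5. Forward-Looking Customers

### 5.1. Setup

We now replace the behavioral model by optimization. A *schedule* is a set $S$ of positive integers, and a customer's $i$-th acquisition is free if $i\in S$. Let $r_S(q)=|S\cap[q]|$ be the number of rewards among $q$ units, and let $P_S(q)=q-r_S(q)$ be the payment. We assume $r_S(q)\le q/2$. Threshold $N$ corresponds to the multiples of $N+1$, and $N=\infty$ to $S=\emptyset$.

A customer has summable discount weights $w_1\ge w_2\ge\cdots\ge0$. Her values $v_t\in\mathbb R$, net of her outside option, are bounded and adapted to an exogenous filtration that is finite at each date. A *plan* is an adapted count $q=(q_t)$ with $q_0=0$ and increments in $\{0,1\}$. Write
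$$\langle f(q)\rangle=\mathbb E\sum_{t\ge1}(w_t-w_{t+1})f(q_t).$$
By summation by parts, her expected discounted payment is $\langle P_S(q)\rangle$, and her utility is
$$U_S(q)=\mathbb E\sum_{t\ge1}w_t(v_t-1)(q_t-q_{t-1})+\langle r_S(q)\rangle.$$

She breaks ties toward acquiring. That is, she follows the pointwise greatest optimal plan $q^S$, which exists by Lemma 2. The seller receives $R_S=\langle P_S(q^S)\rangle$. For a finite *menu* of schedules, VoP is defined as before, with maxima over the menu.

### 5.2. Main Results

**Theorem 3.** *If a menu has $W$ inclusion-maximal schedules, the supremum of VoP over forward-looking populations lies in $[W,2W]$.*

For BNGO programs, inclusion of schedules is divisibility of card lengths. The maximal schedules are those for which $N+1$ is prime. In this case we can close the factor of two.

**Theorem 4.** *For BNGO thresholds in $[N_{\max}]\cup\{\infty\}$ with $N_{\max}\ge3$, the supremum of VoP over forward-looking populations is*
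$$\pi(N_{\max}+1)+\tfrac12.$$

The value is $8.5$ for $N_{\max}=20$, and it grows like $N_{\max}/\ln N_{\max}$.

**Intuition.** A customer who may later need six units values a stamp today if every seventh unit is free. She does not value it if every second or third unit is free, although those programs are more generous. What matters is whether the marginal stamp completes a card. Indeed, lowering the threshold from $N'$ to $N$ weakly raises every customer's consumption if and only if $N+1$ divides $N'+1$.

This gives a design rule. The nested menu $N\in\{1,3,7,15\}$ has VoP at most $2$. The menu $N\in\{5,\dots,10\}$ has worst-case VoP at least $6$, although its effective prices are much closer together.

The failure of a uniform bound persists under HHP's long-run objective. It disappears for patient customers with no uncertainty.

**Proposition 2.** *Suppose customers discount geometrically, and the revenue from each is the upper limit of her average expected payment per period. The supremum of VoP is at least $\pi(N_{\max}+1)$, even when values follow finite irreducible Markov chains.*

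**Proposition 3.** *Suppose $w_t=\mathbf 1\{t\le T\}$ and values are deterministic. For $N_{\max}\ge4$, the worst-case VoP is exactly $7/4$.*

**Remark 2 (Adjusting the price).** The lower bounds in Theorems 3 and 4 use customers who are nearly indifferent at the fixed price. If the seller also chooses a common price, VoP is below $2.68$, by the argument of Chawla et al. (2019, Lemma 3.1).

To see this, normalize the personalizing seller's price to $1$. Let $F$ be the best revenue from a common price with no rewards, and let $u(\alpha)$ be total customer utility at price $\alpha$. Demand at price $s$ is at most $F/s$, so $u(\alpha)-u(1)\le F\ln(1/\alpha)$ for $\alpha\le1$. Personalized schedules with revenue $R$ deliver at most $2R$ discounted units and utility at least $u(1)$. Buying those units at price $\alpha$ shows that $u(\alpha)\ge u(1)+(1-2\alpha)R$. Taking $\alpha=3/16$ gives $R\le\frac85\ln\frac{16}3\cdot F$.

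## 6. Conclusion

Under points pressure, a uniform bound on the cost of consistency needs no statistical model and holds against clairvoyant dynamic personalization. The other conclusions are less robust. Serial correlation makes monotone learning as costly, in the worst case, as not learning at all. With forward-looking customers and a fixed price, the value of personalization is unbounded, although nested milestones or an adjustable price restore a bound.

Two questions remain open. Theorem 2 does not cover policies that honor existing cards but raise the threshold on new ones, and we do not know their best guarantee against a clairvoyant. We also do not know the exact constant in Remark 2.

## Appendix A. Section 3 Omitted Proofs

Both inequalities add over customers, so we fix one customer and one realization of her reach functions.

**Lemma 1.** *Let $n=N+1$, and let $u(e)\in[n]$ be congruent to $e$ modulo $n$. Suppose some program has acquisitions at times $t_1<\dots<t_E$, and that the $e$-th of these is made with $\tau\ge n-u(e)$ and $b\ge u(e)-1$. Then under threshold $N$, the $e$-th acquisition occurs no later than $t_e$, for every $e\le E$.*

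*Proof.* Let $t'_e$ be the time of the $e$-th acquisition under threshold $N$, and put $t_0=t_0'=0$. Assume $t'_{e-1}\le t_{e-1}$, and assume the $e$-th acquisition has not occurred before $t_e$. In period $t_e$, the threshold-$N$ card then shows $n-u(e)$, and the customer's state is $(t'_{e-1},u(e)-1)$.

In the given program, her state $(s,b)$ in that period has $s\ge t_{e-1}\ge t'_{e-1}$ and $b\ge u(e)-1$. She acquires there, so Assumption 1 gives
$$a_{t_e}(t'_{e-1},u(e)-1)\ge a_{t_e}(s,b)\ge\tau_{t_e}\ge n-u(e).$$
Hence she also acquires under threshold $N$. ∎

### A.1. Proof of Theorem 1

Append a period $T+1$ with reach identically $0$, in which the given program shows $\tau=0$. This adds a redemption. It creates no devaluation and changes no program's revenue.

Cut the horizon after each redemption and each devaluation. Let $m_1,m_2,\dots$ be the numbers of acquisitions in the resulting segments. A segment that ends in a redemption earns $m_h-1$, and one that ends in a devaluation earns $m_h$. Thus
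$$R=\sum_h(m_h-1)+D.$$

Within a segment, $\tau_{t+1}\le\tau_t-X_t$. The $i$-th of its $m$ acquisitions therefore has $\tau\ge m-i$ and $b\ge i-1$.

Fix $n=N+1$, and select the first $n\lfloor m/n\rfloor$ acquisitions of each segment. A selected acquisition in position $i=cn+u$, with $u\in[n]$, has $m\ge(c+1)n$. It therefore has $\tau\ge n-u$ and $b\ge u-1$. Each segment contributes a multiple of $n$ selected acquisitions, so Lemma 1 applies to their concatenation. It gives
$$R(N)\ge N\sum_h\left\lfloor\frac{m_h}{N+1}\right\rfloor.\tag{3}$$

The left side of (2) is an integer, and it is at least
$$\frac{m-1}2+\frac{m-2}3+\frac{m-4}5=\frac{31m-59}{30}>m-2.$$
This proves (2). Combining it with (3) for $N=1,2,4$ gives
$$R(1)+\tfrac12R(2)+\tfrac14R(4)\ge\sum_h(m_h-1)=R-D,$$
which is (1). The lottery guarantee is (1) multiplied by $4/7$. Taking expectations gives $\mathrm{VoP}\le7/4$, and the instance in Section 3 attains this value. ∎

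### A.2. Proof of Proposition 1

Put $\ell=L+1\ge3$. We first show that, for $m\ge\ell$,
$$(\ell-1)\lfloor m/\ell\rfloor+\sum_{n=\ell+1}^{2\ell-1}\lfloor m/n\rfloor\ge m-1.\tag{4}$$
Write $m=J\ell+r$ with $0\le r<\ell$. We need the sum over $n$ to be at least $J+r-1$. For $J=1$ it equals $r$.

For $J\ge2$, every term of the sum is at least $1$. Let $K=\lfloor(m+1)/\ell\rfloor\ge2$, so that $m\ge K\ell-1$.

- The last term is at least $\lfloor K/2\rfloor$, because $K\ell-1\ge K(2\ell-1)/2$.
- The first term is at least $\lceil K/2\rceil$. This is clear for $K=2$. For $K\ge3$ it follows from $K\ell-1\ge(\ell+1)(K+1)/2$, which is equivalent to $(K-1)(\ell-1)\ge4$.

The sum is therefore at least $K+\ell-3$. This is at least $J+r-1$, since $K=J+1$ when $r=\ell-1$ and $K=J$ otherwise. So (4) holds.

Every completed card has at least $\ell$ acquisitions. Suppose the unfinished card has $z\ge0$ purchases. If $z\ge L$, append a redemption as in A.1, and apply (3) and (4).

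If $z<L$, use only the completed cards for $N>L$. For $N=L$, also select the last $z$ purchases. The $i$-th of them has $\tau\ge L+1-i$ and $b=i-1$, so Lemma 1 adds $z$ to the right side of (3). Inequality (4) again gives the claimed bound.

For tightness, take customers with one $k$-run each, where $L\le k\le2L$. Choose the population so that, for some constant $C$, exactly $C/N$ customers have $k\ge N$ for each $N\in\{L,\dots,2L\}$. For these thresholds, $g_k(N)=N\mathbf 1\{k\ge N\}$. Each of them thus earns $C$, and larger thresholds earn $0$. Personalization earns $k$ from a $k$-run, for a total of $C(1+\sum_{N=L+1}^{2L}1/N)$. ∎

## Appendix B. Section 4 Omitted Proofs

### B.1. Proof of Theorem 2

**Step 1: The instances.** Fix a small $\varepsilon\le1/2$. Let $(\eta_1,\eta_2,\eta_4)=(\varepsilon,\varepsilon^2,\varepsilon^3)$ and $\mu=\varepsilon^4$. Period $1$ starts a *spell*, and each later period independently starts a new spell with probability $\mu$. Each spell independently receives label $k\in\{1,2,4\}$ with probability $\eta_k$, and is *quiet* otherwise.

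Every spell opens with the reaches $\infty,4,3,2,1,0$. After this opening, a spell with label $k$ repeats $k$-runs, and a quiet spell has reach $-1$. The next spell interrupts this sequence wherever it stands.

Instance $I_1$ is this process. Instance $I_2$ treats label $1$ as quiet, and instance $I_4$ treats labels $1$ and $2$ as quiet. All three are Markov instances.

**Step 2: Behavior within a spell.** Suppose the threshold is $N$ throughout a complete $k$-run. If the card initially shows more than $k$, nothing happens, and necessarily $N>k$. Otherwise the customer completes that card and every card she starts, so the run ends with a new card.

In either case, suppose $k'$-runs with $k'\le k$ follow at the same threshold. Each complete one yields exactly $g_{k'}(N)$ purchases. If $N>k'$, there are no acquisitions at all.

**Step 3: Revenue.** On $I_k$, let $Y_t$ indicate that period $t$ lies in a spell with label $k$. A monotone policy changes its threshold at most $N_{\max}$ times. By Step 2, each complete post-opening run in such a spell earns $g_k(N_t)$, except for at most two runs per change.

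Openings and interrupted runs occupy $O(1)$ periods per spell, and the expected number of spells is at most $1+\mu T$. Spells with larger labels occupy at most $2\varepsilon\eta_kT$ periods in expectation. Since $\mu\le\varepsilon\eta_k$,
$$\mathbb ER=\mathbb E\sum_{t\le T}Y_t\frac{g_k(N_t)}{k+1}+O(\varepsilon\eta_kT+N_{\max}).$$

The process $Y_t$ is an ergodic two-state chain with mean $\eta_k$. The strong law and bounded convergence give
$$\mathbb E\max_{t\le T}\Big|\sum_{s\le t}(Y_s-\eta_k)\Big|=o(T).$$
The horizon splits into at most $N_{\max}+1$ intervals on which $N_t$ is constant. We may therefore replace $Y_t$ by $\eta_k$ at a cost of $o(T)$, uniformly over monotone policies.

Apply this estimate to the policy and to the fixed threshold $k$, for which $g_k(k)=k$. The ratio $\rho_k=\mathbb E_{I_k}R/\mathbb E_{I_k}R(k)$ then satisfies
$$k\rho_k=\frac1T\,\mathbb E_{I_k}\sum_{t\le T}g_k(N_t)+O(\varepsilon)+o(1).\tag{5}$$

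**Step 4: Indistinguishability.** Let $\sigma_i$ be the first period with $N_t\le i$, or $T+1$ if there is none. Put $y_i^k=\mathbb E_{I_k}(T+1-\sigma_i)/T$.

Execute the policy on $I_1$ and $I_2$ with the same spells, labels and internal randomness. Let $B$ be the event that the execution on $I_2$ changes its threshold during a spell with label $1$.

That execution is determined by the internal randomness, the spell boundaries, and the labels with $1$ replaced by quiet. Given these, each spell has label $1$ with probability at most $\varepsilon/(1-\varepsilon^2-\varepsilon^3)\le2\varepsilon$. Hence $\mathbb P(B)\le2N_{\max}\varepsilon$.

The two instances differ only after the openings of label-$1$ spells. Outside $B$ and before $\sigma_1$, the threshold in such a spell is constant and exceeds $1$. By Step 2, neither instance has an acquisition after the opening. Induction on time shows that the executions agree before $\sigma_1$, and hence have the same $\sigma_1$. Thus
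$$|y_1^1-y_1^2|\le2N_{\max}\varepsilon.$$
The same argument, with instances $I_2$ and $I_4$, label $2$ and time $\sigma_2$, gives $|y_2^2-y_2^4|\le2N_{\max}\varepsilon^2$.

**Step 5: Conclusion.** From period $\sigma_i$ onward, the threshold is at most $i$ or is $\infty$. The table in Section 3 gives
$$\begin{aligned}
g_1(N_t)&\le\mathbf 1\{t\ge\sigma_1\},\\
g_2(N_t)&\le2\cdot\mathbf 1\{t\ge\sigma_2\}-\mathbf 1\{t\ge\sigma_1\},\\
g_4(N_t)&\le4-2\cdot\mathbf 1\{t\ge\sigma_2\}.
\end{aligned}$$
Summing (5) over $k$ and using Step 4,
$$\begin{aligned}
\rho_1+2\rho_2+4\rho_4&\le4+(y_1^1-y_1^2)+2(y_2^2-y_2^4)+O(\varepsilon)+o(1)\\
&\le4+O(N_{\max}\varepsilon)+o(1).
\end{aligned}$$
Choose $\varepsilon$ small and then $T$ large. Some $\rho_k$ is then at most $4/7+\gamma$. ∎

## Appendix C. Section 5 Omitted Proofs

**Lemma 2.** *A greatest optimal plan exists. For any customer and schedules $S,S'$:*

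*(a) If $S\supseteq S'$, then $q^S\ge q^{S'}$, and hence $R_S\ge\langle P_S(q^{S'})\rangle$.*

*(b) In all cases, $R_S\ge R_{S'}-\langle P_S(q^{S'})\rangle$.*

*Proof.* Plans are closed under pointwise maximum and minimum. Since $U_S$ is a sum of functions of single counts $q_t$,
$$U_S(q\vee q')+U_S(q\wedge q')=U_S(q)+U_S(q').\tag{6}$$
Plans form a compact set in the product topology, and $U_S$ is continuous. The optimal plans thus form a nonempty compact set. By (6) this set is closed under $\vee$, so it has a greatest element.

Write $q=q^S$ and $q'=q^{S'}$. If $S\supseteq S'$, then (6) gives
$$U_S(q\vee q')-U_S(q)=\big[U_{S'}(q')-U_{S'}(q\wedge q')\big]+\big\langle r_{S\setminus S'}(q')-r_{S\setminus S'}(q\wedge q')\big\rangle\ge0.$$
So $q\vee q'$ is optimal for $S$, which forces $q\ge q'$. Since $P_S$ is nondecreasing, (a) follows.

For (b), use $P_S\ge r_S$ and the optimality of both plans:
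$$R_S\ge\langle r_S(q)\rangle\ge U_S(q)-U_{S'}(q)\ge U_S(q')-U_{S'}(q')=R_{S'}-\langle P_S(q')\rangle.\qquad∎$$

The lower bounds use one further observation. Add an acquisition in period $t$ to a plan $q$, keeping all other decisions fixed. Given the information at $t$, utility changes by the conditional expectation of
$$w_t(v_t-1)+\sum_{s\ge t}(w_s-w_{s+1})\mathbf 1\{q_s+1\in S\}.\tag{7}$$
The sum lies in $[0,w_t]$. When $w_t>0$, an optimal plan therefore always acquires at value $2$ and never acquires at value $-1$.

### C.1. Proof of Theorem 3

Every schedule $S'$ in the menu lies in a maximal schedule $S$. Lemma 2(a) and $P_S(q)\ge q/2$ give $R_{S'}\le2R_S$. Each customer's best revenue is thus at most $2\sum_{S\text{ maximal}}R_S$. Summing over customers gives $\mathrm{VoP}\le2W$.

The lower bound is trivial for $W=1$. Otherwise, for each maximal $S$, choose a finite nonempty $F\subseteq S$ that is contained in no other schedule of the menu. Define a customer with unit weights over a sufficiently long finite horizon and
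$$v_1=1-\varepsilon\Big(1-\frac1{2|F|}\Big).$$
With probability $\varepsilon$, her value is $2$ in periods $2,\dots,Z$, where $Z$ is uniform on $F$. All other values are $-1$. She learns which case holds only after period $1$.

No schedule contains $1$. By (7), her gain from buying in period $1$ under $S'$ is
$$\varepsilon\left(\frac{|F\cap S'|}{|F|}-1+\frac1{2|F|}\right).$$
This is positive for $S'=S$ and negative for every other schedule in the menu. So $R_{S'}=\mathbf 1\{S'=S\}+O(\varepsilon)$. With one such customer for each maximal schedule, VoP tends to $W$ as $\varepsilon\to0$. ∎

### C.2. Proof of Theorem 4

From here on, index schedules by the card length $n=N+1$, so that $P_n(q)=q-\lfloor q/n\rfloor$. Put $\bar n=N_{\max}+1$.

**Upper bound.** It suffices to show that, for every customer and every length $m$ in the menu,
$$R_m\le\sum_{p\le\bar n,\ p\text{ prime}}R_p+\tfrac12R_4.\tag{8}$$
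Write $q=q^m$. The case $m=2$ is immediate.

Suppose $m$ has an odd prime factor $p$, or that $m=\infty$ and $p=3$. Lemma 2(a) for length $p$ and Lemma 2(b) for length $2$ give
$$R_p+R_2\ge R_m+\langle P_p(q)-P_2(q)\rangle\ge R_m.$$

In the remaining case, $4$ divides $m$. Lemma 2(a) for lengths $2$ and $4$, and Lemma 2(b) for length $3$, give
$$R_2+\tfrac12R_4+R_3\ge R_m+\big\langle P_2(q)+\tfrac12P_4(q)-P_3(q)\big\rangle\ge R_m.$$
The last step uses $P_2(q)\ge q/2\ge P_3(q)/2$ and $P_4\ge P_3$. This proves (8).

**Lower bound.** For each prime $p\le\bar n$, the customer of C.1 with $F=\{p\}$ has $R_n=\mathbf 1\{n=p\}+O(\varepsilon)$.

We add one more customer. Let $Q$ be the product of the odd primes up to $\bar n$, and let $Z=2Q^2$. Then $Z+1$ is odd, $Z+2\equiv4\pmod8$, and neither number has an odd prime factor up to $\bar n$. So no length $n\le\bar n$ divides $Z+1$, and only $n=2$ and $n=4$ divide $Z+2$.

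This customer has unit weights for $Z+2$ periods, and $v_1=v_2=1-\varepsilon/4$. With probability $\varepsilon$, revealed in period $3$, her next $Z$ values are $2$. All other values are $-1$. Relative to taking nothing, taking $i\le2$ units in the first two periods gains
$$-\frac{i\varepsilon}4+(1-\varepsilon)\Big\lfloor\frac in\Big\rfloor+\varepsilon\left(\Big\lfloor\frac{Z+i}n\Big\rfloor-\Big\lfloor\frac Zn\Big\rfloor\right).$$
The unique maximizer is $i=2$ for $n\in\{2,4\}$, and $i=0$ otherwise. Up to $O(\varepsilon)$, she has $R_2=1$, $R_4=2$, and $R_n=0$ for all other $n$.

Take this customer, one customer for $p=2$, and two customers for each odd prime $p\le\bar n$. Every common threshold earns at most $2+O(\varepsilon)$. Personalization earns at least $2+1+2(\pi(\bar n)-1)=2\pi(\bar n)+1$. Letting $\varepsilon\to0$ completes the proof. ∎

### C.3. Proof of Proposition 2

Let $\Pi$ be the product of all primes up to $\bar n$, and fix $\varepsilon\in(0,1)$. Let $w_t=\delta^t$, where $\delta<1$ and $\delta^\Pi\ge7/8$. Choose $H>\Pi$ with $\delta^H\le\varepsilon/8$.

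For each prime $p\le\bar n$, define a customer whose values repeat in independent episodes of length $H$. In the first period of an episode, she has value $1-\varepsilon/2$ and observes $Z$, which is uniform on $\{i\Pi/p:i\in[p]\}$. With probability $\varepsilon$, revealed in the second period, her next $Z$ values are $2$. All other values are $-1$. This process is driven by a finite irreducible Markov chain. Note that $Z$ is uniform modulo $p$ and divisible by every other prime up to $\bar n$.

Let $q$ be her count just before an episode that starts in period $t$. Divide (7) by $\delta^t$.

- If $n$ divides $q+Z+1$, the first unit gains at least $-\varepsilon/2+\varepsilon(\delta^Z-\delta^H)>0$.
- If $n$ divides neither $q+1$ nor $q+Z+1$, it gains at most $-\varepsilon/2+\varepsilon(1-\delta^Z)+\delta^H<0$.

For $n=p$, she takes the first unit with probability at least $1/p$ in every episode. At least half of her acquisitions are paid. Her best long-run revenue per episode, $c_p$, is therefore at least $1/(2\bar n)$.

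Suppose $n$ has a prime factor $p'\ne p$. By induction, $p'$ divides $q$ at the start of every episode, and she never takes the first unit. She also never takes it when $n=\infty$. In these cases her revenue per episode is at most $\varepsilon\Pi$.

Give customer $p$ weight $1/c_p$; replicating customers approximates these proportions arbitrarily well. Personalization earns $\pi(\bar n)$. A card length is a power of at most one prime, so every common threshold earns at most $1+2\bar n\,\pi(\bar n)\,\varepsilon\Pi$. Let $\varepsilon\to0$. ∎

### C.4. Proof of Proposition 3

Sort the numbers $1-v_t$ as $d_1\le\dots\le d_T$. Under length $n$, the customer's total count $Q_n$ is the largest maximizer of $\lfloor q/n\rfloor-\sum_{i\le q}d_i$ over $0\le q\le T$, and $R_n=P_n(Q_n)$. Let $z$ be the number of nonpositive $d_i$. Then $Q_n\ge z$ for every $n$. We show that
$$R_m\le R_2+\tfrac12R_3+\tfrac14R_5\qquad\text{for every }m.$$

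Suppose $Q_m=z$. Then $R_n\ge P_n(z)\ge(n-1)\lfloor(z+1)/n\rfloor$. By (2), the right side above is at least $z\ge R_m$.

Suppose instead that $Q_m>z$. Then $Q_m=Jm$ for an integer $J\ge1$, since otherwise dropping the last unit would raise utility. The positive $d_i$ among the last $m$ units sum to at most $1$, since dropping those units loses one reward. By sorting, any $m$ or fewer of $d_1,\dots,d_{Jm}$ sum to at most $1$.

For $n\le m$, this implies $Q_n\ge n\lfloor Jm/n\rfloor$. Otherwise, raising $Q_n$ to the next multiple of $n$ would gain one reward at a cost of at most $1$, contradicting the choice of $Q_n$. Hence $R_n\ge(n-1)J\lfloor m/n\rfloor$, which also holds trivially for $n>m$. By (2), the right side above is at least $J(m-1)=R_m$.

Summing over customers gives $\mathrm{VoP}\le7/4$. For tightness, take one customer for each $k\in\{1,2,4\}$, with value $k/(k+1)$ in $k+1$ periods and $-1$ in all others. Her revenue under threshold $N$ is $g_k(N)$, so the table in Section 3 applies. ∎
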